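# THE TOTAL REGRET OF BANDITS WITH MULTIPLE PLAYS AND SWITCHING COST BEYOND ITS LOGARITHMIC TERM

Claude

*Autonomous unpublished manuscript*

We study multi-armed bandits with multiple plays, a switching cost and no fixed horizon, under i.i.d. or Markovian rewards. The leading term $c\log n$ of the optimal total regret is known not to depend on the switching cost. We show that the optimal total regret continues as

$$c\log n+\kappa\sqrt{\log n}\left(1-\frac{1}{2(\log\log n)^2}-\frac{1}{2(\log\log n\cdot\log\log\log n)^2}-\cdots\right),$$

and we identify $\kappa$. One nonrandomized rule eventually stays below every truncation of this series, even if the best set of arms is not unique. No "regular" rule can improve any of the coefficients.

KEY WORDS: Multi-armed bandit, switching cost, multiple plays, higher-order efficiency, Riccati inequality, block allocation.

## 1. INTRODUCTION

This paper concerns the following allocation problem. At every stage a player selects $m$ out of $p$ arms and receives their rewards. The rewards of an arm are i.i.d. or Markovian, with a law that depends on an unknown parameter. Each replacement of one arm by another costs $C>0$. The total regret $R_n$ is the expected loss in the first $n$ stages, switching costs included, relative to a player who knows the parameters. We ask how slowly $R_n$ can grow.

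Agrawal, Hegde and Teneketzis [1], building on [2,3,4], obtained $R_n=c\log n+o(\log n)$ when the best set of $m$ arms is unique. Here $c$ is the optimal constant for the problem without switching cost. Later work on switching and batching has also aimed at this leading term [5,6,7,8]. For single plays, Jin *et al.* attain it with a bounded expected number of batches when the horizon is known [6], and with slightly more than $\log\log n$ batches when it is not [7]. Without switching cost, Moulos [9] gives finite-time bounds for multiple plays and Markovian rewards, and the second term for single plays and bounded rewards has order $\log\log n$ [10,11]. To our knowledge, this literature does not determine any term after the first when switches are charged and the horizon is unknown.

We determine the second term and an infinite sequence of further terms, each with its exact coefficient, and we drop the uniqueness assumption of [1]. For example, for two normal arms with unit variance and mean difference $\Delta$, the optimal total regret is

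$$\frac{2\log n}{\Delta}+4\sqrt{\frac{C\log n}{\Delta}}\left(1-\frac{1+o(1)}{2(\log\log n)^2}\right),$$

in the sense of Theorems 3.1 and 4.1. We also show that an optimal rule must spend about $\frac12\kappa\sqrt{\log n}$ on switches, so it does not pay to make them as few as possible. These finer results are proved for one-parameter families that are log-concave in the parameter, a more specific setting than the abstract one of [1]. The lower bound also requires some uniformity of the rule.

Two classical tools enter. The constant $\kappa$ comes from the joint replenishment problem of inventory theory [12,13]. The terms after it come from the iterated logarithmic tests for oscillation of second-order differential equations (see Hille [14]). We prove what we use of both.

Section 2 states the model and defines the expansion. Section 3 proves the lower bound, and Section 4 constructs a rule that meets it. Auxiliary estimates are collected in the Appendix.

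## 2. PROBLEM FORMULATION

Let $1\le m<p$. The arms are independent, and successive plays of arm $j$ give rewards $X_{j1},X_{j2},\dots$, whose law depends on $\theta_j\in\Theta$. Write $\bar X_{js}$ for the average of the first $s$ of them, and $\boldsymbol\theta=(\theta_1,\dots,\theta_p)$. An allocation rule $\phi$ chooses at stage $n$ a set $\phi_n$ of $m$ arms, using the past and possibly an independent randomization. Let $T_n(j)$ be the number of plays of arm $j$, and $J_n$ the total reward, up to stage $n$. The number of switches is

$$S_n:=\sum_{i=1}^{n-1}\#(\phi_{i+1}\setminus\phi_i).$$

CASE A: (I.I.D. rewards)

Under the parameter $\theta$ the rewards are i.i.d., with density $f(x;\theta)>0$ relative to a fixed measure and with mean $\mu(\theta)$. Put $I(\theta,\lambda):=E_\theta\log[f(X;\theta)/f(X;\lambda)]$.

CASE B: (Markovian rewards)

The rewards form an irreducible aperiodic chain on a finite subset of $\mathbb R$. Its transition probabilities are $P(x,y;\theta)$, and the set of possible transitions does not depend on $\theta$. Its initial probabilities $p_0(x;\theta)$ are positive and continuous in $\theta$. Let $\mu(\theta)$ and $I(\theta,\lambda)$ be the stationary means, under $\theta$, of the reward and of $\log[P(x,y;\theta)/P(x,y;\lambda)]$.

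We work under the following assumptions.

**A1** $\Theta$ is an open interval, $\mu$ is continuously differentiable with $\mu'>0$, and $I$ is finite and locally Lipschitz on $\Theta^2$.

**A2** In Case A, $\log f(x;\theta)$ is concave in $\theta$. In Case B, on possible transitions,
$$\log P(x,y;\theta)=g(x,y;\theta)+u(y;\theta)-u(x;\theta),$$
with $g$ concave and $u$ continuous in $\theta$.

**A3** In Case A, $\log[f(X;\lambda)/f(X;\theta)]$ has moments of all orders under $\theta$, for all $\theta,\lambda$. Also, for each compact $\Theta_0\subset\Theta$ there is $t_0>0$ with $\sup_{\theta\in\Theta_0}E_\theta e^{t_0|X|}<\infty$.

These assumptions cover one-parameter exponential families in their natural parameter, and the Laplace and logistic location families. They also cover the aperiodic exponential families of Markov chains of [9], where $u$ is the logarithm of the Perron eigenvector. Nothing is assumed about the configuration $\boldsymbol\theta$.

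Put $\mu_j=\mu(\theta_j)$, and let $\mu^*=\mu(\theta^*)$ be the $m$-th largest of these means. A set of $m$ arms is "optimal" if the sum of its means has the largest possible value, denoted by $\mu_{\rm opt}$. As in [1], the sampling, switching and total regrets are

$$R'_n(\boldsymbol\theta):=n\mu_{\rm opt}-E_{\boldsymbol\theta}J_n,\qquad SW_n(\boldsymbol\theta):=CE_{\boldsymbol\theta}S_n,\qquad R_n:=R'_n+SW_n .$$

Let $\gamma=\gamma(\boldsymbol\theta)$ be the minimum of $1$ and all nonzero differences $|\mu_i-\mu_j|$. We call a rule "regular" if for every compact $\Theta_0\subset\Theta$ there is $K$ such that

$$R'_n(\boldsymbol\theta)\le K\big(\log n/\gamma(\boldsymbol\theta)\big)^K\qquad\text{for all }n\ge3,\ \boldsymbol\theta\in\Theta_0^p. \tag{2.1}$$

This is a quantitative form of uniform goodness. It allows us to use alternatives that move with $n$. A stronger condition of the same kind serves that purpose in [11].

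We now define the expansion. Let $Q:=\{j:\mu_j<\mu^*\}$ be the set of "inferior" arms and $q:=\#Q$. For $j\in Q$ put

$$\Delta_j:=\mu^*-\mu_j,\qquad I_j:=I(\theta_j,\theta^*),\qquad a_j:=\Delta_j/I_j,\qquad\text{and let}\quad c:=\sum_{j\in Q}a_j .$$

A "timetable" of length $r$ is a sequence $D_0,\dots,D_{r-1}$ of subsets of $Q$ with $D_0=Q$. The indices $i$ with $j\in D_i$ cut $[0,r]$ into intervals. We call these the gaps of $j$ and denote their lengths by $b_{j1},b_{j2},\dots$. Define

$$G:=\frac Cr\sum_{i:D_i\ne\emptyset}(1+\#D_i),\qquad H:=\frac1{2r}\sum_{j\in Q}a_j\sum_i b_{ji}^2,\qquad \kappa:=\inf\sqrt{8GH}, \tag{2.2}$$

where the infimum is over all timetables. Set $\kappa=0$ if $Q=\emptyset$.

For $Q\neq\emptyset$, let $a_0>0$ solve $\sum_{j\in Q}(a_j/a_0-1)^+=1$. By Appendix R1,

$$\kappa_0\le\kappa\le1.021\,\kappa_0,\qquad\text{where }\ \kappa_0:=2\sqrt C\sum_{j\in Q}\sqrt{a_j\max(1,a_j/a_0)}. \tag{2.3}$$

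In particular $\kappa>0$. If every $a_j\ge c/(q+1)$, as is always the case when $q=1$, then $\kappa=2\sqrt{C(q+1)c}$.

For $t\ge1$ let $l_1(t):=t$ and $l_{i+1}:=2+\log l_i$. Put

$$\rho_i:=\frac1{l_1\cdots l_i},\qquad z_d:=\sum_{i=1}^d\rho_i,\qquad \delta_d:=\frac12\sum_{i=1}^d\rho_i^2\qquad(1\le d\le\infty).$$

Since $\rho_i\le2^{1-i}/t$, we have $z_d=O(1/t)$ and $\delta_d=O(1/t^2)$. Differentiation gives

$$l_{i+1}'=\rho_i,\qquad\rho_i'=-\rho_iz_i,\qquad z_d'=-\tfrac12z_d^2-\delta_d, \tag{2.4}$$

and the last identity extends to $d=\infty$ by uniform convergence. Note also that $t^{-3}=o(\rho_i^2)$ for every $i$. For finite $d$ our benchmark is

$$\Phi_d(n):=c\log n+\kappa\sqrt{\log n}\,\big(1-\delta_d(\log\log n)\big). \tag{2.5}$$

The summand $2$ in $l_{i+1}$ only makes the series converge. Omitting it changes $\rho_i^2$ by $O(\rho_i^2/l_i)$, which is $o(\rho_d^2)$ for every finite $d$. Our results on $\Phi_d$ therefore hold equally with ordinary iterated logarithms, as in the abstract.

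Finally, we record some facts about likelihoods. Let

$$\Lambda_{js}(\lambda):=\sum_{i=1}^s\log f(X_{ji};\lambda)\quad\text{(Case A)},\qquad \Lambda_{js}(\lambda):=\sum_{i=2}^sg(X_{j,i-1},X_{ji};\lambda)\quad\text{(Case B)}.$$

This function is concave in $\lambda$. It differs from the log-likelihood by at most $B(\lambda)$, where $B:=0$ in Case A and $B(\lambda):=\max_x|\log p_0(x;\lambda)|+2\max_x|u(x;\lambda)|$ in Case B. For $j\in Q$ put

$$Z_{js}:=\Lambda_{js}(\theta_j)-\Lambda_{js}(\theta^*).$$

Fix a compact interval $\Theta_0\subset\Theta$ that has all the $\theta_j$ in its interior. Let $w_{js}$ be the Lipschitz constant of $\Lambda_{js}-\Lambda_{j,s-1}$ on $\Theta_0$. The following facts are verified in Appendix R2.

**F1** Let $\tau$ be a bounded stopping time for the filtration of arm $j$, enlarged by the other arms and the randomization. An example is $T_n(j)$. Then $E\sum_{s\le\tau}X_{js}-\mu_jE\tau$ and, for $j\in Q$, $EZ_{j\tau}-I_jE\tau$ are bounded independently of $\tau$.

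**F2** There is $K$ such that $P\{|\bar X_{js}-\mu_j|>y/\sqrt s\}\le Ke^{-y/K}$ for all $s\ge1$, $y>0$.

**F3** Every moment of $w_{js}$ is bounded in $s$. For $j\in Q$, $P\{Z_{js}<sI_j/2\}$ decays faster than every power of $s$.

**F4** For $\eta\in\Theta$ and all $y$,
$$P\{\sup_s[\Lambda_{js}(\eta)-B(\eta)-\Lambda_{js}(\theta_j)]\ge y\}\le e^{B(\theta_j)-y}.$$
Taking $\eta=\theta^*$ gives $E\sup_sZ_{js}^-<\infty$.

The first bound in F1 and the constant in F2 are uniform on compact sets of parameters. Hence, with the same uniformity,

$$R'_n=E\sum_{i=1}^n\Big[\sum_{j\in\phi_i\cap Q}\Delta_j+\sum_{j\notin\phi_i}(\mu_j-\mu^*)^+\Big]+O(1). \tag{2.6}$$

The bracket equals $\mu_{\rm opt}-\sum_{j\in\phi_i}\mu_j$, and we call it the "loss" at stage $i$. It is zero if $\phi_i$ is optimal and at least $\gamma$ otherwise.

Unless uniformity is stated, constants and the meaning of "large" may depend on the model, on $\boldsymbol\theta$ and on the rule.

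## 3. A LOWER BOUND FOR THE TOTAL REGRET

THEOREM 3.1 *Under A1–A3, let $\phi$ be a regular rule, possibly randomized, and let $\boldsymbol\theta$ have at least one inferior arm. If $R_n\le c\log n+\kappa\sqrt{\log n}$ for all large $n$, then*

$$SW_n\sim\tfrac12\kappa\sqrt{\log n}. \tag{3.1}$$

*In any case, for every finite $d\ge1$ and every $\varepsilon>0$,*

$$R_n>\Phi_d(n)-\varepsilon\kappa\sqrt{\log n}\;\rho_d(\log\log n)^2\quad\text{for infinitely many }n. \tag{3.2}$$

*Proof* We use two lemmas. The first is a quantitative version of the change of measure of Lai and Robbins [2].

LEMMA 3.1 *There is $K_2$ such that, for $j\in Q$ and $x=\log n$,*

$$P_{\boldsymbol\theta}\{Z_{jT_n(j)}<x-K_2\log x\}=O(x^{-2}).$$

*Proof of Lemma 3.1* By (2.1) and (2.6), $ET_n(j)=O(x^K)$. Let $M=\lceil x^{K+2}\rceil$ and

$$\mathcal A:=\Big\{T_n(j)\le M,\ \sum_{s\le T_n(j)}w_{js}\le Mx^2\Big\}.$$

Markov's inequality and F3 give $P_{\boldsymbol\theta}(\mathcal A^c)=O(x^{-2})$.

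Obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by replacing $\theta_j$ with $\theta^*+1/(Mx^2)$. By A1, $1/\gamma(\boldsymbol\theta')=O(Mx^2)$. Under $\boldsymbol\theta'$ at most $m$ arms have mean above $\mu^*$, and $j$ is one of them. So $j$ belongs to every optimal set. By (2.6) and (2.1), for some $K_1$ and all large $n$,

$$P_{\boldsymbol\theta'}(\mathcal A)\le\frac{R'_n(\boldsymbol\theta')+O(1)}{(n-M)\gamma(\boldsymbol\theta')}\le\frac{x^{K_1}}n .$$

The event $\mathcal A$ is determined by the first $n$ stages. On $\mathcal A$, the likelihood ratio of $\boldsymbol\theta$ to $\boldsymbol\theta'$ for these stages is at most $\exp(Z_{jT_n(j)}+1+2\sup_{\Theta_0}B)$. Therefore

$$P_{\boldsymbol\theta}\big(\mathcal A\cap\{Z_{jT_n(j)}<x-K_2\log x\}\big)=O(x^{K_1-K_2}).$$

Taking $K_2=K_1+2$ proves the lemma.

For each integer $x\ge1$, choose a deterministic stage $n_x\in[e^x,2e^x]$ that minimizes the probability of playing an inferior arm. This probability is $O(x^Ke^{-x})$, and $n_x$ increases with $x$. Write $Z_j(x)$ for $Z_{jT_{n_x}(j)}$. With $r=(k+1)^3-k^3$, put

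$$Y_k:=\frac1r\sum_{x=k^3+1}^{(k+1)^3}\sum_{j\in Q}a_j\big(Z_j(x)-x\big),\qquad h_k:=EY_k,\qquad s_k:=SW_{n_{k^3}} .$$

LEMMA 3.2 *We have $h_k\ge-O(\log k)$. Moreover, uniformly in $\alpha\in[0,2]$,*

$$\alpha^2h_k+\tfrac23k\,(s_{k+1}-s_k)\ge\alpha\kappa k^{3/2}-O(k). \tag{3.3}$$

*Proof of Lemma 3.2* Let $\Omega_k$ be the event that, for every integer $x\in[k^3,(k+1)^3]$, no inferior arm is played at stage $n_x$ and $Z_j(x)\ge x-4K_2\log k$ for all $j\in Q$. By Lemma 3.1 and a union bound, $P(\Omega_k^c)=O(k^{-4})$.

We read a timetable off the sample path. Let $D_0=Q$. For $1\le i<r$, let $D_i$ be the set of inferior arms played during $(n_{k^3+i},n_{k^3+i+1}]$. Let $G$ and $H$ be the quantities (2.2) for this timetable.

Suppose that $\Omega_k$ occurs and that $D_i\ne\emptyset$ for some $i\ge1$. Each arm of $D_i$ is switched in during the corresponding interval. After the last play of an inferior arm in that interval, a non-inferior arm is switched in. Hence

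$$C\big(S_{n_{(k+1)^3}}-S_{n_{k^3}}\big)\ge rG-C(1+q).$$

Next let $[i,i+b]$ be a gap of $j$. Arm $j$ is not played during $(n_{k^3+i+1},n_{k^3+i+b}]$. So for $x=k^3+i+1,\dots,k^3+i+b$,

$$Z_j(x)=Z_j(k^3+i+b)\ge k^3+i+b-4K_2\log k .$$

The sum of $Z_j(x)-x$ over these $x$ is at least $b(b-1)/2-4K_2b\log k$. Summing over gaps and arms gives $Y_k\ge H-O(\log k)$.

Since $r\ge3k^2$, it follows that on $\Omega_k$

$$\begin{aligned}\alpha^2Y_k+\tfrac23kC\big(S_{n_{(k+1)^3}}-S_{n_{k^3}}\big)&\ge\alpha^2H+2k^3G-O(k)\\&\ge\alpha k^{3/2}\sqrt{8GH}-O(k)\ \ge\ \alpha\kappa k^{3/2}-O(k),\end{aligned}$$

where the error terms are deterministic. By F4, $E[Y_k;\Omega_k^c]\ge-O(1)-O(k^3)P(\Omega_k^c)\ge-O(1)$. Taking expectations proves both assertions.

*Proof of (3.1)* We treat the two parts of the theorem together as far as possible. Let $\delta$ be either $0$ or $\delta_d+\varepsilon\rho_d^2$, and suppose that

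$$R_n\le c\log n+\kappa\sqrt{\log n}\,\big(1-\delta(\log\log n)\big)\quad\text{for all large }n. \tag{3.4}$$

By (2.6) and F1, for $k^3<x\le(k+1)^3$,

$$R_{n_x}-cx\ge\sum_{j\in Q}a_j\big(EZ_j(x)-x\big)+s_k-O(1).$$

Put $t_k:=3\log k$. Averaging over $x$ and using (3.4), we get

$$h_k+s_k\le\kappa k^{3/2}\big(1-\delta(t_k)\big)+O(k^{1/2}). \tag{3.5}$$

Define $\zeta_k$ by $s_k=\frac12\kappa k^{3/2}(1-\zeta_k)$. Since $s_k\ge0$ and $h_k\ge-O(\log k)$, we have $-2\le\zeta_k\le1$ for large $k$. Put

$$\Delta t_k:=t_{k+1}-t_k,\qquad\dot\zeta_k:=(\zeta_{k+1}-\zeta_k)/\Delta t_k .$$

By (3.5) and the definition of $\zeta_k$,

$$h_k\le\tfrac12\kappa k^{3/2}\big[1+\zeta_k-2\delta(t_k)+O(1/k)\big],$$

$$\tfrac23k(s_{k+1}-s_k)=\tfrac12\kappa k^{3/2}\big[1-\zeta_k-2\beta_k\dot\zeta_k+O(1/k)\big],$$

where $\beta_k=k(1+1/k)^{3/2}\log(1+1/k)=1+O(1/k)$. Substitute these in (3.3) and divide by $\beta_k$. Uniformly in $\alpha\in[0,2]$,

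$$2\dot\zeta_k\le(1-\alpha)^2-(1-\alpha^2)\zeta_k-2\alpha^2\delta(t_k)+O(1/k). \tag{3.6}$$

Take $\alpha=1-\zeta_k/4$. The first two terms on the right add up to $(\zeta_k^3-7\zeta_k^2)/16\le-3\zeta_k^2/8$. So for some $K_3>0$,

$$\zeta_{k+1}\le\zeta_k-\Delta t_k\,\zeta_k^2/8+K_3/k^2 .$$

Put $\hat\zeta_k:=\zeta_k+2K_3/k$. As $\zeta_k^2\ge\hat\zeta_k^2/2-O(k^{-2})$, for large $k$ we obtain

$$\hat\zeta_{k+1}\le\hat\zeta_k-\Delta t_k\,\hat\zeta_k^2/16 .$$

Thus $\hat\zeta_k$ is bounded and eventually nonincreasing. Its limit is $0$, because $\sum\Delta t_k=\infty$. In particular $\hat\zeta_k\ge0$ for large $k$. Whenever $\hat\zeta_{k+1}>0$ we also have $1/\hat\zeta_{k+1}\ge1/\hat\zeta_k+\Delta t_k/16$. Consequently

$$\hat\zeta_k=O(1/t_k),\qquad\zeta_k=O(1/t_k). \tag{3.7}$$

So $s_k\sim\frac12\kappa k^{3/2}$. Since $SW_n$ is nondecreasing, the case $\delta=0$ gives (3.1).

*Proof of (3.2)* If (3.2) fails, then (3.4) holds with $\delta=\delta_d+\varepsilon\rho_d^2$. Take $\alpha=1-\zeta_k$ in (3.6) and use (3.7). This gives

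$$\dot\zeta_k\le-\tfrac12\zeta_k^2-\delta(t_k)+O(t_k^{-3}).$$

Let $\zeta(t)$ be the piecewise linear function with $\zeta(t_k)=\hat\zeta_k$. On $(t_k,t_{k+1})$ we have

$$\zeta'\le\dot\zeta_k,\qquad\zeta^2\le\hat\zeta_k^2=\zeta_k^2+O(1/k),\qquad\delta(t)\le\delta(t_k).$$

Since $t^{-3}=o(\rho_d^2)$, for almost all large $t$,

$$\zeta'\le-\tfrac12\zeta^2-\delta_d-\tfrac12\varepsilon\rho_d^2 .$$

Write $\zeta=z_d+\rho_d\psi$. By (2.4), the last inequality becomes $\psi'\le-\frac12\rho_d(\psi^2+\varepsilon)$, that is,

$$\frac{d}{dt}\arctan\frac{\psi}{\sqrt\varepsilon}\le-\frac{\sqrt\varepsilon}2\,l_{d+1}' .$$

The function $\psi$ is locally Lipschitz, so we may integrate. The arctangent is bounded while $l_{d+1}(t)\to\infty$, which is a contradiction. □

We call a regular rule "efficient to all orders" if, for every $\boldsymbol\theta$ with an inferior arm and every finite $d$, it satisfies $R_n\le\Phi_d(n)$ for all large $n$.

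## 4. CONSTRUCTION OF A RULE THAT IS EFFICIENT TO ALL ORDERS

Section 4.1 describes the allocation scheme, Section 4.2 defines the statistics it uses, and Section 4.3 bounds its regret.

### 4.1 Block Allocation Scheme

We begin with informal motivation. On the scale $x=\log n$, the evidence $Z$ against an inferior arm must keep up with $x$. Evidence gathered early costs $a_j$ per unit, and a round of visits to a set $D$ of arms costs $C(1+\#D)$. If a good timetable is run so that the switching regret is $s(x)$, the early evidence costs about $\kappa^2/(8s'(x))$. The choice $s(x)=\frac12\kappa\sqrt x$ gives the total $\kappa\sqrt x$. We do slightly better with $s(x)=\frac12\kappa\sqrt x\,(1-z_\infty(\log x))$.

Accordingly, define the "pace"

$$v:=1-z_\infty-2z_\infty'=1-z_\infty+z_\infty^2+2\delta_\infty . \tag{4.1}$$

On $[1,\infty)$ we have $v\ge3/4$, and $v$ and $v'$ are bounded. Also

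$$\frac d{dx}\Big[\sqrt x\,\big(1-z_\infty(\log x)\big)\Big]=\frac{v(\log x)}{2\sqrt x}. \tag{4.2}$$

"Frame" $k$ consists of the stages $n$ with $k^3<\log n\le(k+1)^3$, and $N_k$ denotes its last stage. By "cyclic play" we mean playing arms $n,\dots,n+m-1$ (mod $p$) at stage $n$. Use cyclic play before frame $k_0:=\max(p,3)$. Each frame $k\ge k_0$ has three steps. The first two take at most $p+pk^{16}$ stages, so they fit in the frame.

*Step 1* Play cyclically for $p$ stages. Every arm has now been played at least $k$ times. Rank the arms by the pilot estimates $\tilde\mu_j:=\bar X_{jk}$, breaking ties by index, and let $\tilde\mu^*$ be the $m$-th largest estimate. The first $m$ arms form the initial set $L$ of "leaders". The arms of

$$\tilde Q:=\{j:\tilde\mu_j<\tilde\mu^*-2k^{-1/4}\}$$

are "suspects", and all the others are "contenders". To "visit" an arm $j\notin L$ is to play $L$ with its lowest ranked member replaced by $j$.

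*Step 2* Play $L$ for $k^{16}$ stages. Then visit each contender outside $L$ for $k^{16}$ consecutive stages.

*Step 3* At each remaining stage $n$ of the frame, call a suspect $j$ "due" if its evidence $V_n(j)$ is less than $y_j(\log n)+k$, where $y_j$ is its target. Then proceed as follows.

a) Each due suspect that has been played at least $k^{16}$ times becomes a contender for the rest of the frame.

b) If some suspect is still due, visit the due suspect of smallest index.

c) Otherwise update $L$ and then play it. The update is this: as long as there are a contender $i\notin L$ and a leader $j$ with $U_n(i)>W_n(j)$, take the first such pair and exchange $j$ for $i$ in $L$.

*Remark* Frames, blocks and leaders come from [1,3,4]. Estimating the apparently best arms precisely, and then testing the others sequentially against that estimate, is the approach of [6].

### 4.2 Construction of the Statistics and Targets

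*Indices.* With $T=T_{n-1}(j)$, put

$$U_n(j):=\bar X_{jT}+k^4T^{-1/2},\qquad W_n(j):=\bar X_{jT}+3k^4T^{-1/4}.$$

Since $W_n\ge U_n$, each exchange increases $\sum_{j\in L}U_n(j)$. So the update in (c) terminates.

*Evidence.* Define $\underline\theta$ by $\mu(\underline\theta)=\min_{i\notin\tilde Q}\bar X_{i,k^{16}}-k^{-4}$, and let $\Gamma_k:=\Theta\cap[-k,k]\cap k^{-4}\mathbb Z$. Put

$$V_n(j):=\max\big\{\Lambda_{js}(\eta)-B(\eta)-\Lambda_{js}(\underline\theta):\ 1\le s\le T_{n-1}(j),\ \eta\in\Gamma_k,\ \eta<\underline\theta\big\}.$$

Set $V_n(j)=-\infty$ if $\underline\theta$ does not exist or the set is empty. Within a frame, $V_n(j)$ is nondecreasing in $n$.

*Targets.* Suppose $\tilde Q\ne\emptyset$. For $j\in\tilde Q$ let

$$\tilde a_j:=(\tilde\mu^*-\tilde\mu_j)\big/I\big(\mu^{-1}(\tilde\mu_j),\mu^{-1}(\tilde\mu^*)\big),$$

or $\tilde a_j:=1$ if this is undefined. Let $\tilde H$ be $H$ computed with the weights $\tilde a_j$. Among the timetables on $\tilde Q$ of length $r\le k^{1/4}$, take the first one, in a fixed order, that minimizes $G\tilde H$. Put

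$$\sigma:=\frac{k^{3/2}}{v(3\log k)}\sqrt{\frac{2G}{\tilde H}} .$$

Let $\xi$ be the fractional part of $k^{-7}$ times the sum of the first $k^{16}$ rewards of the top ranked arm. It serves as a random phase, so that no external randomization is needed. The points $\sigma(i+r\xi)$, $i\in\mathbb Z$, are called "dates", and date $i$ belongs to the arms of $D_{i\bmod r}$. For $k^3<x\le(k+1)^3$ put

$$y_j(x):=\min\big\{(k+1)^3,\ \text{the first date of }j\text{ that is}\ge x\big\}.$$

Thus $y_j(x)\ge x$, and $y_j$ is nondecreasing both within a frame and from one frame to a later one.

This completes the definition of a nonrandomized rule, which we call $\phi^*$.

### 4.3 Upper Bound on the Total Regret

THEOREM 4.1 *Under A1–A3 the rule $\phi^*$ is regular. More precisely, for each compact $\Theta_0\subset\Theta$ there is $K$ with*

$$R'_n(\boldsymbol\theta)\le K(\log n)^6\gamma(\boldsymbol\theta)^{-4}\qquad(n\ge3,\ \boldsymbol\theta\in\Theta_0^p). \tag{4.3}$$

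*For every $\boldsymbol\theta\in\Theta^p$, with or without ties, and with $x=\log n$,*

$$R'_n\le cx+\frac{\kappa\sqrt x}{2v(\log x)}+O(x^{11/24}), \tag{4.4}$$

$$SW_n\le\tfrac12\kappa\sqrt x\,\big(1-z_\infty(\log x)\big)+O(x^{11/24}). \tag{4.5}$$

*Consequently, if $\boldsymbol\theta$ has an inferior arm, then for every finite $d$,*

$$R_n\le\Phi_d(n)\quad\text{for all large }n. \tag{4.6}$$

*Proof* Define the events

$$\mathcal E_k:=\{|\bar X_{js}-\mu_j|\le k^4s^{-1/2}\text{ for all }j\text{ and all }s\le N_k\},$$

$$\Pi_k:=\{|\bar X_{jk}-\mu_j|\le k^{-1/4}\text{ for all }j\},$$

$$\mathcal G_k:=\mathcal E_k\cap\Pi_k\cap\Big\{\max_{s\le k^4}w_{js}\le k^{1/2}\text{ and }Z_{j,k^4}\ge I_jk^4/2\text{ for all }j\in Q\Big\}.$$

By F2, $P(\mathcal E_k^c)\le pN_kKe^{-k^4/K}$. Together with F2 for $\Pi_k$ and with F3, this gives

$$\sum_kN_kP(\mathcal E_k^c)<\infty,\qquad P(\mathcal G_k^c)=O(k^{-20}). \tag{4.7}$$

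The first bound is uniform on compact sets of parameters. We shall use three claims.

*Claim 1* The number of stages of frame $k$ with positive loss is at most $Kk^{16}\gamma^{-4}+M_k$. Here $K$ depends only on $p$, and the $M_k\ge0$ are random variables with $\sum_kEM_k$ bounded uniformly on compact sets of parameters.

*Claim 2* For large $k$, on $\mathcal E_k$, no exchange lowers the total mean of $L$, and frame $k$ contains $O(\log k)$ exchanges.

*Claim 3* For large $k$, on $\mathcal G_k$, the following hold throughout Steps 2 and 3. The suspects are exactly the inferior arms. The set $L$ is optimal, and its lowest ranked member has mean $\mu^*$. If $j$ is due at stage $n$, then

$$T_{n-1}(j)<k^4\qquad\text{and}\qquad Z_{js}<y_j(\log n)+2k\quad\text{for all }1\le s\le T_{n-1}(j). \tag{4.8}$$

*Proof of Claim 1* Steps 1, 2 and 3(b) occupy at most $p+2pk^{16}$ stages. Suppose that $\mathcal E_k$ occurs, and consider a stage $n$ of type (c) with positive loss. There are two cases.

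In the first case, $L$ is not a best set of $m$ contenders. Then there are a contender $i\notin L$ and a leader $j$ with $\mu_i\ge\mu_j+\gamma$. As the update has terminated,

$$\mu_i\le U_n(i)\le W_n(j)\le\mu_j+4k^4T_{n-1}(j)^{-1/4}.$$

So an arm with $T_{n-1}(j)\le(4k^4/\gamma)^4$ is played. This happens at most $p(4k^4/\gamma)^4$ times.

In the second case, $L$ is a best set of $m$ contenders, and some suspect $j$ has a larger mean than some leader. Since $j$ is not due, $\underline\theta$ exists, and for some $s$ and some $\eta\in\Gamma_k$ with $\eta<\underline\theta$,

$$\Lambda_{js}(\eta)-B(\eta)-\Lambda_{js}(\underline\theta)\ge\log n+k .$$

On $\mathcal E_k$ every arm outside $\tilde Q$ has mean at least $\mu(\underline\theta)$. There are at least $m$ such arms, so the same is true of every leader. Hence $\eta<\underline\theta<\theta_j$. Because $\Lambda_{js}(\eta)>\Lambda_{js}(\underline\theta)$, concavity gives $\Lambda_{js}(\theta_j)\le\Lambda_{js}(\underline\theta)$. Therefore

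$$\max_j\ \max_{\eta\in\Gamma_k}\ \sup_s\,[\Lambda_{js}(\eta)-B(\eta)-\Lambda_{js}(\theta_j)]\ge\log n+k. \tag{4.9}$$

By F4, this event has probability $O(k^5e^{-k}/n)$, uniformly on compact sets.

Let $M_k$ be $N_k1_{\mathcal E_k^c}$ plus the number of stages of frame $k$ for which (4.9) holds. Then $EM_k\le N_kP(\mathcal E_k^c)+O(k^8e^{-k})$, and the claim follows from (4.7).

*Proof of Claim 2* Suppose that $i$ replaces $j$, and let $T(i)$ and $T(j)$ be their current numbers of plays. On $\mathcal E_k$,

$$\mu_j-\mu_i<2k^4\big(T(i)^{-1/2}-T(j)^{-1/4}\big).$$

Every contender has been played at least $k^{16}$ times, so the right side is less than $2k^{-4}$. For large $k$ this forces $\mu_i\ge\mu_j$. Hence the total mean of $L$ never decreases, and fewer than $2^p$ exchanges increase it.

If $\mu_i=\mu_j$, the same inequality gives $T(j)>T(i)^2$. Such an exchange increases $\sum_{i\notin L}\log\log T(i)$ by more than $\log2$. This sum lies in $[0,3p\log(k+1)]$, and it can decrease only at an exchange that increases the total mean. So there are $O(\log k)$ exchanges in all.

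*Proof of Claim 3* On $\Pi_k$ we have $|\tilde\mu^*-\mu^*|\le k^{-1/4}$. Once $4k^{-1/4}<\gamma$, it follows that $\tilde Q=Q$ and that the ranking respects all strict inequalities between means. So $L$ is optimal initially, and by Claim 2 it stays optimal. The smallest mean in an optimal set is $\mu^*$, so the lowest ranked leader has this mean.

On $\mathcal E_k$ the number defining $\mu(\underline\theta)$ lies in $[\mu^*-2k^{-4},\mu^*]$. By A1, $\underline\theta$ exists and $\underline\theta=\theta^*+O(k^{-4})$. For $j\in Q$ choose $\eta\in\Gamma_k$ within $k^{-4}$ of $\theta_j$. For large $k$ we have $\eta<\underline\theta$, and both points lie in $\Theta_0$.

For $s\le k^4$, the Lipschitz constant of $\Lambda_{js}$ on $\Theta_0$ is at most $k^{9/2}$. Hence, for large $k$,

$$V_n(j)\ge Z_{js}-O(k^{1/2})\ge Z_{js}-k\qquad\text{for }1\le s\le\min(T_{n-1}(j),k^4).$$

If $T_{n-1}(j)\ge k^4$, then $V_n(j)\ge I_jk^4/2-k>(k+1)^3+k$, and $j$ is not due. This proves (4.8). It also shows that (a) never applies, which completes the proof of the claim.

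Call frame $k$ "good" if $\mathcal G_k$ occurs and $k$ is large enough for Claims 2 and 3. From now on, $k$ is the frame that contains stage $n$, so that $k^3<x\le(k+1)^3$.

*Proof of (4.3)* The loss at one stage is bounded on compact sets of parameters. By (2.6) and Claim 1, $R'_n=O(1+k^{17}\gamma^{-4})$ uniformly on such sets. Since $k^{17}\le(\log n)^6$, (4.3) follows.

*Proof of (4.4)* By Claim 1 and (4.7), the expected total loss in frames that are not good is $O(1)$. In a good frame, Step 1 has loss $O(1)$. By Claim 3, the only other losses in such a frame are visits to arms $j\in Q$ under (b), and each of them costs $\Delta_j$. Let $\hat T(j)$ be the number of these visits to $j$ in good frames up to stage $n$. Then

$$R'_n\le\sum_{j\in Q}\Delta_jE\hat T(j)+O(k). \tag{4.10}$$

We may assume that $Q\ne\emptyset$ and that $k$ is large.

Fix $j\in Q$. The target $y_j(x)$ is a function of the first $k$ rewards of all arms and of the first $k^{16}$ rewards of the top ranked arm. On $\Pi_k$ we have $\tilde Q=Q$, and the top ranked arm is not $j$. So we obtain a stopping time as in F1 by setting $\tau:=k$ off $\Pi_k$, and

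$$\tau:=\min\big(k^4,\ \inf\{s\ge k:Z_{js}\ge y_j(x)+2k\}\big)\quad\text{on }\Pi_k .$$

Consider a visit counted in $\hat T(j)$, made at a stage $n'\le n$ in a frame $k'\le k$. On $\Pi_k$ we have $y_j(\log n')+2k'\le y_j(x)+2k$, so (4.8) gives $T_{n'-1}(j)<\tau$. Hence $\hat T(j)\le\tau$ on $\Pi_k$. In all cases (4.8) gives $\hat T(j)\le k^4$. Thus $E\hat T(j)\le E\tau+O(1)$.

Considering separately $\tau=k$ and $\tau>k$, we see that

$$Z_{j\tau}\le(y_j(x)+2k)1_{\Pi_k}+|Z_{jk}|+\max_{s\le k^4}|Z_{js}-Z_{j,s-1}| .$$

The increments of $Z$ have bounded fourth moments by F3, so the last two terms have expectation $O(k)$. By F1 and (4.10),

$$R'_n\le cx+E\Big[\sum_{j\in Q}a_j\big(y_j(x)-x\big);\ \Pi_k\Big]+O(k). \tag{4.11}$$

On $\Pi_k$, A1 gives $\tilde a_j=a_j(1+O(k^{-1/4}))$. So $\tilde H=H(1+O(k^{-1/4}))$, uniformly over timetables. By Appendix R3, the chosen timetable has $\sqrt{8GH}=\kappa+O(k^{-1/8})$. Therefore, on $\Pi_k$,

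$$\sigma H=\frac{\kappa k^{3/2}}{2v(3\log k)}\big(1+O(k^{-1/8})\big),\qquad\frac G\sigma=\frac{\kappa\,v(3\log k)}{4k^{3/2}}\big(1+O(k^{-1/8})\big). \tag{4.12}$$

As $c/2\le H\le cr/2$, we also have $\sigma=O(k^{3/2})$, and $\sigma\ge1$ for large $k$.

Now condition on the first $k$ rewards of all arms. This fixes $\Pi_k$, the timetable and $\sigma$. The distance from $x$ to the next date of $j$ is a sawtooth function of $\xi\in[0,1)$. Its integral is $\sigma\sum_ib_{ji}^2/(2r)$, and its total variation is at most $2r\sigma$. By Appendix R4, the conditional distribution function of $\xi$ is within $O(1/k)$ of the uniform one.

Integration by parts now shows that, on $\Pi_k$, the conditional mean of $\sum_ja_j(y_j(x)-x)$ is at most

$$\sigma H+O(r\sigma/k)=\frac{\kappa k^{3/2}}{2v(3\log k)}+O(k^{11/8}).$$

Finally, $k^{3/2}=\sqrt x+O(k^{1/2})$ and $v(3\log k)=v(\log x)+O(1/k)$. Substitution in (4.11) proves (4.4).

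*Proof of (4.5)* Frame $k'$ never contains more than $mN_{k'}$ switches. On $\mathcal E_{k'}$ it contains $O(k'^{16})$ switches, by Claim 2 and the bound on the duration of Steps 1, 2 and 3(b). By (4.7), the frames that are not good contribute $O(1)$ to $SW_n$.

Consider a good frame $k'$. Steps 1 and 2 and the exchanges cause $O(\log k')$ switches. If $Q=\emptyset$ there are no others, and (4.5) follows. Otherwise the dates, on the scale $\log n$, cut Step 3 into periods in which all targets are constant. Evidence does not decrease. So in each period the due arms are visited one after another, each in a single block, and after that the leaders are played.

By (4.8) the visits take fewer than $pk'^4$ stages. For large $k'$ we have $\sigma\ge1$, so every period other than the first and the last is longer than this. Each such period therefore ends with no arm due.

When date $i$ is passed, only the arms of $D_{i\bmod r}$ can get new targets. Apart from exchanges, a period after the second one that starts at date $i$ thus costs at most $C(1+\#D_{i\bmod r})$, and it costs nothing if that set is empty. The first two periods cost $O(1)$.

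These charges add up to $rG$ over any $r$ consecutive dates. As $r\le k'^{1/4}$ and $G\le C(1+q)$, the switching cost of the frame is at most

$$\frac G\sigma\big((k'+1)^3-k'^3\big)+O(k'^{1/4})=\int_{k'^3}^{(k'+1)^3}\frac{\kappa\,v(\log y)}{4\sqrt y}\,dy+O(k'^{3/8}),$$

where we used (4.12). Sum over $k'\le k$ and apply (4.2). The integral over $[x,(k+1)^3]$ is $O(k^{1/2})$, and the error terms add up to $O(k^{11/8})$. This proves (4.5).

*Proof of (4.6)* Put $t=\log x$. By (4.1),

$$1/v(t)=1+z_\infty(t)-2\delta_\infty(t)+O(t^{-3}).$$

Adding (4.4) and (4.5), we get

$$R_n\le cx+\kappa\sqrt x\,\big(1-\delta_\infty(t)\big)+O(t^{-3}\sqrt x).$$

Since $\kappa>0$, $\delta_\infty-\delta_d\ge\frac12\rho_{d+1}^2$ and $t^{-3}=o(\rho_{d+1}^2)$, (4.6) follows. □

Thus $\phi^*$ is efficient to all orders. Together, Theorems 3.1 and 4.1 show that, for every $\boldsymbol\theta$ with an inferior arm and every finite $d$,

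$$\min_{\phi\ \text{regular}}\ \limsup_{n\to\infty}\ \frac{R_n(\boldsymbol\theta)-\Phi_d(n)}{\sqrt{\log n}\;\rho_d(\log\log n)^2}=0 .$$

The single rule $\phi^*$ attains the minimum for all such $\boldsymbol\theta$ and $d$.

## 5. CONCLUSIONS

The switching cost leaves the logarithmic term of the regret unchanged, but it determines the next term, $\kappa\sqrt{\log n}$, in which $\kappa$ is proportional to $\sqrt C$. For every rule that is efficient to all orders, the switching regret is asymptotically half of this term. The relative corrections that follow are universal: they do not depend on the reward family, on $p$ and $m$, or on $C$.

Ties among the best arms do not affect any term of the expansion. A leader gives way to an equally good arm only after its number of plays exceeds the square of the other's, and this happens rarely.

Our results are asymptotic, and the exponents in $\phi^*$ were chosen to simplify the proof rather than for practical use. The lower bound is proved for regular rules, and it asserts an inequality for infinitely many $n$. This is exactly what excludes a better bound valid for all large $n$. It makes no assertion about a single horizon known in advance.

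## APPENDIX

**R1:** *Proof of (2.3).* This is Roundy's power-of-two argument [12], in the randomized form of [13].

Put $\omega_j=(a_j/a_0-1)^+$, so that $\sum_j\omega_j=1$. Suppose that $j$ occurs $r_j$ times in a timetable of length $r$. Then

$$G\ge\frac Cr\sum_j(1+\omega_j)r_j,\qquad H\ge\frac r2\sum_j\frac{a_j}{r_j}.$$

By the Cauchy–Schwarz inequality, $\sqrt{8GH}\ge2\sqrt C\sum_j\sqrt{(1+\omega_j)a_j}=\kappa_0$.

If all $a_j\ge c/(q+1)$, then $a_0=c/(q+1)$ and $\kappa_0=2\sqrt{C(q+1)c}$. The timetable of length one attains this value.

For the upper bound put $b_j=\sqrt{(1+\omega_j)/a_j}$. All arms with $\omega_j>0$ have the same value of $b_j$, and it is the smallest one. Let $\upsilon$ be uniform on $[0,1)$, and let $b_j'$ be the point of $2^{\upsilon+\mathbb Z}$ in $[b_j/\sqrt2,\sqrt2\,b_j)$. Then

$$E(b_j'/b_j)=E(b_j/b_j')=1/(\sqrt2\log2)<1.021 .$$

Let $b'=\min_jb_j'$. Take the timetable of length $\max_jb_j'/b'$ in which $j\in D_i$ exactly when $b_j'/b'$ divides $i$. It has $G=Cb'\sum_j(1+\omega_j)/b_j'$ and $H=\sum_ja_jb_j'/(2b')$. Hence

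$$\sqrt{8GH}\le\sqrt C\sum_j\Big(\frac{1+\omega_j}{b_j'}+a_jb_j'\Big),$$

and the right side has mean $\kappa_0/(\sqrt2\log2)$.

**R2:** *Proof of F1–F4.* The slopes of a concave function on $\Theta_0$ lie between its difference quotients over two fixed intervals, one on each side of $\Theta_0$. So $w_{js}$ has moments of all orders in Case A, by A3, and it is bounded in Case B.

In Case A, the centred sums of the rewards and of the increments of $Z$ are martingales with i.i.d. increments.

In Case B, let $F(x,y)$ be a function on the possible transitions, with stationary mean $\bar F$. Let $\chi$ solve the Poisson equation

$$\chi(x)-\sum_yP(x,y;\theta_j)\chi(y)=\sum_yP(x,y;\theta_j)F(x,y)-\bar F .$$

Then $F(X_{j,i-1},X_{ji})-\bar F+\chi(X_{ji})-\chi(X_{j,i-1})$ is a bounded martingale difference sequence. So both centred sums are martingales up to bounded terms. For $F(x,y)=y$, the solution $\chi$ with stationary mean zero is continuous in $\theta_j$. This gives uniformity on compact sets.

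Optional stopping now gives F1. Burkholder's inequality bounds the $2i$-th moment of $Z_{js}-sI_j$ by $O(s^i)$ for every $i$, and Markov's inequality completes F3.

By A3 in Case A, and by the Azuma–Hoeffding bound in Case B, there are $K$ and $t_1>0$, uniform on compact sets, such that

$$E\exp\{ts(\bar X_{js}-\mu_j)\}\le Ke^{Kst^2}\qquad(|t|\le t_1).$$

Taking $t=\pm t_1/\sqrt s$ gives F2.

Finally, the likelihood ratio of $\eta$ to $\theta_j$ is a nonnegative martingale with mean one. Its logarithm is at least $\Lambda_{js}(\eta)-\Lambda_{js}(\theta_j)-B(\eta)-B(\theta_j)$. The maximal inequality gives F4.

**R3:** *For every integer $M\ge1$, some timetable of length $M^2$ has $\sqrt{8GH}\le\kappa+O(1/M)$.* In Section 4.3 we take $M=\lfloor k^{1/8}\rfloor$.

Start with a timetable that has $\sqrt{8GH}\le\kappa+1/M$. Repeat it periodically on the real line, with consecutive dates $\sqrt{G/H}$ apart. Let $e_j(t)$ be the distance from $t$ to the next date of $j$. The cost of the dates per unit time and the time average of $\sum_ja_je_j$ both equal $\sqrt{GH}$.

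Choose $t_*$ uniformly over one period, and divide $[t_*,t_*+M]$ into $M^2$ slots of length $1/M$. Move each date in $(t_*,t_*+M)$ down to the start of its slot, and give the points $t_*$ and $t_*+M$ to all arms. This defines a timetable of length $M^2$, with quantities $G'$ and $H'$.

Merging dates does not increase their cost. The new distance from $t$ to the next date of $j$ is at most $e_j(t+1/M)+1/M$. Averaging over $t_*$, we obtain

$$E[MG']\le\sqrt{GH}+C(1+q)/M,\qquad E[H'/M]\le\sqrt{GH}+c/M .$$

Since $\sqrt{8G'H'}\le\sqrt2\,(MG'+H'/M)$, some value of $t_*$ gives the required timetable.

**R4:** *Given the first $k$ rewards of all arms, the distribution function of $\xi$ is within $O(1/k)$ of the uniform one.*

The asymptotic variance of the reward sums is positive. In Case A, zero variance would make all the laws, which are mutually equivalent, the same point mass. In Case B, it would make the martingale differences of R2 vanish. Then $y=\mu_j+\chi(x)-\chi(y)$ on every possible transition, and the stationary mean would not depend on the parameter. Both conclusions contradict A1.

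We use the Berry–Esseen theorem in the following form. Consider a sum of $N$ i.i.d. variables with finite third moment, or of $N$ successive values of a finite irreducible aperiodic real-valued chain started at any state [15]. If the asymptotic variance is positive, the distribution function of the standardized sum is uniformly within $O(N^{-1/2})$ of the standard normal one.

Apply this to rewards $k+1,\dots,k^{16}$ of the top ranked arm. Conditionally, $\xi$ is the fractional part of a variable whose distribution function is within $O(k^{-8})$ of that of a normal variable $\mathcal N$. The standard deviation of $\mathcal N$ has exact order $k$.

For $y\in[0,1)$, the reals with fractional part at most $y$ form a union of intervals. Only $O(k^2)$ of these intervals come within $k^2$ of the mean of $\mathcal N$. The others have total probability $O(k^{-2})$ under both laws. So the distribution functions of the two fractional parts differ by $O(k^{-2})$.

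The density of the fractional part of $\mathcal N$ is a Riemann sum, with unit mesh, for the integral of the density of $\mathcal N$. It therefore differs from $1$ by at most the total variation of that density, which is $O(1/k)$.
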